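# Pattern selection in networks with singular multi-scale connectivity: a transition at one link per pair of microcircuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Touboul's multi-scale model of the cortex, each of $N$ neurons receives input from its $v$ nearest neighbors and, with probability $\beta$, from any other neuron. The mean-field limit does not depend on $v$ or $\beta$. When local excitation destabilizes this limit, infinitely many spatial patterns become unstable at once, and we ask which one the finite network selects. We answer at the level of the spectrum of the connectivity matrix. We assume uniform locations on the two-dimensional torus, $N^\alpha\le v=o(N)$, $\log N/N\ll\beta\ll1$, and a long-range kernel that is a trigonometric polynomial with non-positive Fourier coefficients. The answer depends on $\beta v^2$, the mean number of links from one microcircuit to another. The leading eigenvectors approach the lowest Laplace modes not suppressed by the kernel if and only if $\beta v^2\to\infty$. When $\beta v^2$ has a finite positive limit, the edge eigenvalues and eigenspaces converge in law to those of a random non-selfadjoint operator that we construct: the Laplacian plus an integral operator whose kernel is a white noise.

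**Contents.** 1 Model and connectivity matrix · 2 Analysis of the limit operator · 3 The edge of the spectrum and pattern selection · 4 Discussion

---

This paper determines which spatial pattern first becomes unstable in a large network with two scales of connectivity. Cortical neurons are densely connected to nearby cells (the *microcircuit*) and sparsely connected to remote ones (the *macrocircuit*). Since the work of Ermentrout and Cowan on visual hallucinations [10], neural field equations have been used to predict the pattern of activity that appears when such a tissue becomes too excitable. The prediction is the leading eigenfunction of the linearized equation.

Touboul [19] derived a neural field equation from a network having both circuits. Each neuron is connected to its $v=o(N)$ nearest neighbors, and each long-range link is present with probability $\beta\to0$. The limit is universal, in that neither $v$ nor $\beta$ appears in it. The model assumes $\beta v\to\infty$, so that the macrocircuit is not sparse at the level of cortical columns, but it is remarked in [19] that the proofs only use $N\beta\to\infty$. Mean-field limits are also known for other spatial, sparse or non-exchangeable networks [14, 16, 18]. These results concern bounded time intervals.

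In the limit equation the microcircuit becomes a pointwise term, whose linearization is a multiple of the identity. When this term causes the instability, infinitely many modes cross the imaginary axis together, and the equation predicts no pattern. The finite network does have a leading mode. What is it, and is it as universal as the limit equation?

We answer this for uniformly distributed neurons on the two-dimensional torus, with excitatory microcircuits of at least polynomial size, $N\beta\gg\log N$, and a macrocircuit whose mean suppresses finitely many Fourier modes. The deciding quantity is $\beta v^2$, the mean number of links from one microcircuit to another.

- If $\beta v^2\to\infty$, the right edge of the spectrum, magnified by a factor of order $N/v$, converges to the spectrum of the Laplacian on the unsuppressed modes (Theorem 2).
- If $\beta v^2\to\gamma\in(0,\infty)$, it converges, together with its eigenspaces, to that of
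$$\mathcal H_gu(r)=\Delta u(r)+g\int J(r,r')\,\dot W(r,r')\,u(r')\,dr',\qquad g=\frac{8\pi}{\bar J\sqrt\gamma},$$
on the same modes (Theorems 1 and 2). Here $\bar J$ and $J$ are the local and long-range weights, and $\dot W$ is a white noise in both variables. Every unsuppressed pattern is then approximately selected with positive probability, and the instability can be oscillatory (Proposition 2).
- If $\beta v^2\to0$, no eigenvector approaches the span of finitely many of these modes (Theorem 3).

A condition at the level of columns, which the mean-field limit does not need, is therefore exactly what universality of the selected pattern requires.

Spectra of structured plus random connectivities have been computed by physical methods [1, 9, 17]. Rigorous non-Hermitian results treat sparse matrices with no local part [8, 12], and noisy Toeplitz matrices of fixed bandwidth [3, 4]. The latter are the closest to ours. They describe the limiting density and the outliers lying away from its support, whereas we follow individual eigenvalues and eigenvectors at the edge of the support. We borrow from Basak and Zeitouni [3] and from Bordenave, Chafaï and García-Zelada [5] the idea of expanding a determinant in minors of the noise. We extend it to the adjugate in order to construct an unbounded limit operator.

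We also need to control the microcircuit, which is a directed graph. The transition takes place at $v\ll\sqrt N$, while the diffusion limit of [13] requires $v\gg\sqrt{N\log N}$ and the spectral results of [7] concern symmetrized graphs. We prove the estimates we need by a sensitivity argument in the spirit of Gloria and Otto [11].

Section 1 presents the model and the geometry of the microcircuit. Section 2 constructs and studies $\mathcal H_g$. Section 3 proves the results on the network.

## 1 Model and connectivity matrix

Let $\Gamma=(\mathbb R/\mathbb Z)^2$ and $e_k(r)=e^{2\pi ik\cdot r}$ for $k\in\mathbb Z^2$. The locations $r_1,\dots,r_N$ are independent and uniform on $\Gamma$, and $\mathcal V(i)$ is the set of the $v=v(N)$ neurons $j\ne i$ closest to $i$. The variables $\chi_{ij}$, $1\le i,j\le N$, are independent Bernoulli variables of parameter $\beta=\beta(N)$, independent of the locations. The connectivity matrix of [19] is
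$$A_N=\bar JP+M,\qquad P_{ij}=\frac{\mathbf 1_{j\in\mathcal V(i)}}{v},\qquad M_{ij}=\frac{J(r_i,r_j)}{N\beta}\chi_{ij}.$$
We assume throughout:

- **(H1)** $N^\alpha\le v=o(N)$ for some $\alpha>0$.
- **(H2)** $\beta\to0$ and $N\beta/\log N\to\infty$.
- **(H3)** $\bar J>0$ and $J(r,r')=-\sum_{k\in\mathcal S}a_ke_k(r-r')$, where $\mathcal S=-\mathcal S$ is finite and non-empty, and $a_k=a_{-k}>0$.

The simplest example is uniform long-range inhibition, $J\equiv-a_0$.

Let $S$ be a smooth sigmoid with $S(0)=0$ and $S'(0)=1$. Without noise or delays, the firing-rate network with gain $\kappa$ and its mean-field limit are
$$\dot x_i=-x_i+\sum_j(A_N)_{ij}S(\kappa x_j),\qquad \partial_tx=-x+\bar JS(\kappa x)+\int_\Gamma J(\cdot,r')S(\kappa x(r'))\,dr'.\tag{1}$$
The rest state of the limit loses stability at $\kappa=1/\bar J$, simultaneously in all directions of
$$\mathbb H=\overline{\operatorname{span}}\{e_k:k\notin\mathcal S\}\subset L^2(\Gamma).$$
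We fix an orthonormal basis $(\psi_n)_{n\ge1}$ of $\mathbb H$ made of sines and cosines, with $-\Delta\psi_n=\lambda_n\psi_n$ and $\lambda_n$ non-decreasing. Then $\lambda_n\sim4\pi n$.

The rest state of the network loses linear stability at $\kappa_N=1/\max\operatorname{Re}\operatorname{spec}A_N$. We call *selected* the unit eigenvectors whose eigenvalue has maximal real part. To magnify the edge, set $\varepsilon=\sqrt{v/(\pi N)}$, $\theta=\varepsilon^2/8$, and
$$H_N=\frac{A_N-\bar J}{\bar J\theta}=\bar H+X,\qquad \bar H=\mathcal L+\frac{\bar M}{\bar J\theta},\qquad\mathcal L=\frac{P-I}{\theta},$$
where $\bar M_{ij}=J(r_i,r_j)/N$. The remaining term is
$$X_{ij}=g_NJ(r_i,r_j)\frac{\chi_{ij}-\beta}{\sqrt{\beta(1-\beta)}},\qquad g_N=\frac{8\pi}{\bar J}\sqrt{\frac{1-\beta}{\beta v^2}},\qquad g_N^2N\theta^2\le\frac1{\bar J^2N\beta}.\tag{2}$$

We equip $\mathbb C^N$ with $\langle u,u'\rangle=N^{-1}\sum\bar u_iu_i'$. It embeds isometrically in $L^2(\Gamma)$: give the value $u_i$ to the region of area $1/N$ sent to $r_i$ by the quadratic optimal transport from Lebesgue measure to the empirical measure. A function $U$ on $\Gamma$ is read as the vector $(U(r_i))$ whenever a norm or an operator of $\mathbb C^N$ is applied to it. We set
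$$\mathcal E(u)=\frac1{N\theta}\sum_{i,j}P_{ij}|u_i-u_j|^2,\qquad\|u\|_1^2=\|u\|^2+\mathcal E(u),$$
and denote the dual norm by $\|\cdot\|_{-1}$. The degree of a trigonometric polynomial is the largest Euclidean norm of its frequencies. Singular values are denoted by $\sigma_1\ge\sigma_2\ge\cdots$. Constants $C,c>0$ do not depend on $N$, which is always large. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-p})$ for every $p$.

Let $\eta=v^{-1/5}$, and let $L$ be the smallest odd integer above $4/\varepsilon$. Cut $\Gamma$ into $L^2$ square *cells* $Q$, and each cell into $\lceil1/\eta\rceil^2$ square subcells. The locations are *regular* if each subcell contains between $1-\eta$ and $1+\eta$ times its mean number of neurons. For a function or a vector, we write $\|f\|_*^2=L^{-2}\sum_Q\sup_Q|f|^2$.

**Proposition 1.** *The locations are regular w.o.p. In that case the following hold.*

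*(a) The $v$-th and $(v+1)$-th neighbors of each neuron are at distance $\varepsilon(1+O(\eta))$, and the column sums of $P$ are bounded. With $y_{ij}=(r_j-r_i)/\varepsilon$,*
$$b_i:=\sum_jP_{ij}y_{ij}=O(\eta),\qquad\sum_jP_{ij}y_{ij}y_{ij}^T=\tfrac14I+O(\eta).$$

*(b) A trigonometric polynomial of degree at most $2L$ satisfies $\|U\|\le C\|U\|_*\le C\|U\|_{L^2}$ and $\mathcal E(U)\le C\|\nabla U\|_{L^2}^2$.*

*(c) For $u\in\mathbb C^N$ we have $\sum_{|r_j-r_l|\le6\varepsilon}|u_j-u_l|^2\le CNv\theta\,\mathcal E(u)$. There is a trigonometric polynomial $U$ of degree at most $L$, linear in $u$, with $\|U\|_{H^1}^2+\theta^{-1}\|u-U\|^2\le C\|u\|_1^2$. Consequently*
$$\|f\|_{-1}^2\le C\theta\|f\|^2+C\sum_{|k|\le L}\frac{|\langle e_k,f\rangle|^2}{1+|k|^2}.\tag{3}$$

*Proof.* The mean population of a subcell is of order $v^{3/5}$. By Chernoff's bound, regularity fails with probability at most $CN\exp(-cv^{1/5})$. Part (a) follows by comparing sums over a disc with integrals, since the subcells meeting its boundary make up a fraction $O(\eta)$ of its area.

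For (b), sum over the cells the Sobolev inequality $\sup_Q|U|^2\le C\sum_{j\le2}L^{2-2j}\int_Q|\nabla^jU|^2$, and use $\|\nabla^jU\|_{L^2}\le(CL)^j\|U\|_{L^2}$. Applying the result to $\nabla U$ bounds $\mathcal E(U)$.

For (c), let $u_Q$ be the mean of $u$ in $Q$. Two neurons in the same cell, or in cells sharing a side, are neighbors of each other. By Jensen's inequality,
$$\frac1N\sum_Q\sum_{r_i\in Q}|u_i-u_Q|^2+\frac1{L^2}\sum_{Q\sim Q'}|u_Q-u_{Q'}|^2\le C\theta\,\mathcal E(u).$$
This gives the first claim. Let $U$ be the trigonometric interpolant of the values $u_Q$ at the centers of the cells. The discrete Parseval identity bounds $\|U\|_{H^1}$, and (b) applied to $\nabla U$ bounds the oscillation of $U$ within cells. Finally, (3) follows from $\langle u,f\rangle=\langle U,f\rangle+\langle u-U,f\rangle$. ∎

## 2 Analysis of the limit operator

Let $W$ be a real white noise on $\Gamma^2$, and set
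$$G_{mn}=\iint J(r,r')\psi_m(r)\psi_n(r')\,W(dr,dr').$$
For constant $J$ these are i.i.d. Gaussian variables. The columns of $G$ are then not square summable, so $\Delta+gG$ cannot be defined as a sum of operators. We define it as the limit of $\Delta+gG^K$, where $G^K$ keeps the entries with $m,n\le K$.

The tool is a second moment estimate, which will also serve for the network. For square matrices $T$ and $X$, set
$$D(T)=\det(I-TX),\qquad B(T)=\operatorname{adj}(I-TX)\,T.$$
When $T$ is the resolvent $(z-H)^{-1}$ of a matrix $H$, we have $B(T)/D(T)=(z-H-X)^{-1}$. Let $D^{(k)}$ and $B^{(k)}$ be the parts of degree $k$ in $X$. Thus $D^{(0)}=1$, $B^{(0)}=T$ and $B^{(1)}=TXT-\operatorname{tr}(TX)T$.

**Lemma 1.** *Let $T$ be deterministic, and let $X$ have independent, real, centered rows with covariance matrices at most $s^2I$. Put $\Theta=s^2\|T\|_{HS}^2$ and $c_k=(k+1)!\,s^{2k}\|\wedge^kT\|_{HS}^2$.*

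*(a) Parts of different degrees are orthogonal in $L^2(\mathbb P)$, and for every vector $f$,*
$$\mathbb E|D^{(k)}|^2\le c_k,\qquad\mathbb E\|B^{(k)}f\|^2\le c_k\|Tf\|^2,\qquad\mathbb E\|B^{(k)*}f\|^2\le c_k\|T^*f\|^2.$$
*Moreover,*
$$c_k\le(k+1)\Theta^k,\qquad\sum_kc_k=\int_0^\infty te^{-t}\det(I+ts^2T^*T)\,dt.\tag{4}$$

*(b) Suppose that $s\sigma_n(T)\le C_0/n$ for all $n$, and that $s\|T'-T\|_{HS}\le\delta\le1/2$. Then, with $C$ depending only on $C_0$,*
$$\mathbb E|D(T')-D(T)|^2\le C\delta^2,\qquad\mathbb E\|(B(T')-B(T))f\|^2\le C\delta^2\|Tf\|^2+C\|(T'-T)f\|^2.$$

*Proof.* We may use the Euclidean scalar product. For a set $\mathcal I$ of $k$ indices, let $X_{\mathcal I}$, $T_{\mathcal I}$ and $\mathbf e_{\mathcal I}$ be the exterior products of the corresponding rows of $X$, columns of $T$ and coordinate vectors. Expanding $\det(I-TX-t\,Tfy^*)$ by the Cauchy–Binet formula gives
$$D(T)=\sum_{\mathcal I}(-1)^{|\mathcal I|}\langle X_{\mathcal I},T_{\mathcal I}\rangle,\qquad\langle y,B(T)f\rangle=\sum_{\mathcal I}(-1)^{|\mathcal I|}\langle y\wedge X_{\mathcal I},Tf\wedge T_{\mathcal I}\rangle.$$
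Terms with different $\mathcal I$ are orthogonal, because the rows are independent and centered. The tensor product of $k$ distinct rows has covariance at most $s^{2k}I$, so $\mathbb E|\langle X_{\mathcal I},\xi\rangle|^2\le k!s^{2k}\|\xi\|^2$ for every $k$-vector $\xi$. This bounds $D^{(k)}$, and gives
$$\mathbb E|\langle y,B^{(k)}f\rangle|^2\le k!s^{2k}\sum_{|\mathcal I|=|\mathcal J|=k}\big|\langle y\wedge\mathbf e_{\mathcal J},(\wedge^{k+1}T)(f\wedge\mathbf e_{\mathcal I})\rangle\big|^2.$$
Summing over $y$ in an orthonormal basis yields $(k+1)!s^{2k}\sum_{\mathcal I}\|Tf\wedge T_{\mathcal I}\|^2\le c_k\|Tf\|^2$. Summing over $f$ instead gives the bound on the adjoint. Formula (4) holds because $\|\wedge^kT\|_{HS}^2$ is the $k$-th elementary symmetric function of the $\sigma_n(T)^2$.

For (b), let $T_\zeta=T+\zeta(T'-T)$ with $|\zeta|\le1/(2\delta)$. For non-negative Hermitian matrices, $\det(I+Y+Y')\le\det(I+Y)e^{\operatorname{tr}Y'}$. Hence
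$$\det(I+ts^2T_\zeta^*T_\zeta)\le e^{t/2}\prod_n(1+2tC_0^2/n^2)\le e^{t/2+C\sqrt t}.$$
By (a), $\mathbb E|D(T_\zeta)|^2\le C$ and $\mathbb E\|B(T_\zeta)f\|^2\le C\|T_\zeta f\|^2$ on this disc. The Schwarz lemma, applied to these $L^2(\mathbb P)$-valued polynomials in $\zeta$, gives the result. ∎

The inequalities of Lemma 1 also hold for $X=gG^K$, with $s=g\|J\|_\infty$. Indeed, take independent centered Gaussian entries of variance $g^2J(p,p')^2$, indexed by the points $p,p'$ of a regular grid. As the mesh vanishes, the compression of this matrix to $\operatorname{span}(\psi_1,\dots,\psi_K)$ converges to $gG^K$, in law and with all moments. When $T$ acts in this subspace, $D(T)$ and $B(T)$ depend only on the compression.

**Theorem 1.** *For every $g\ge0$, the operators $\Delta+gG^K$ on $\mathbb H$ converge in probability, in the norm resolvent sense, to a closed densely defined operator $\mathcal H_g$ with Hilbert–Schmidt resolvent. Almost surely $\mathcal H_g$ has infinitely many eigenvalues, and finitely many in each half-plane $\{\operatorname{Re}z\ge x\}$.*

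*Proof.* For $z\in\mathcal O=\mathbb C\setminus\{-\lambda_n\}$, let
$$T_K(z)=\sum_{n\le K}\frac{\psi_n\langle\psi_n,\cdot\rangle}{z+\lambda_n},\qquad D_K=D(T_K),\qquad B_K=B(T_K).$$
The resolvent of $\Delta+gG^K$ is $B_K/D_K+T_\infty-T_K$. By Lemma 1(b), summed over $f=\psi_n$, both $D_K(z)$ and $B_K(z)$ are Cauchy in $L^2(\mathbb P)$, the latter in Hilbert–Schmidt norm. The bounds are locally uniform in $z$. By the mean value inequality, the two sequences converge in probability, locally uniformly on $\mathcal O$, to holomorphic functions $D$ and $B$.

For $0<\omega\le\pi/8$, let $\Sigma_\rho=\{|z|\ge\rho,\ |\arg z|\le\pi/2+\omega\}$. In a slightly wider sector we have $\Theta\le Cs^2/|z|$ for $|z|\ge1$. Cover each dyadic shell of $\Sigma_\rho$ by a bounded number of discs whose doubles lie in the wider sector. Lemma 1(a) and the mean value inequality give, for $\rho\ge C(1+s^2)$,
$$\mathbb E\sup_{\Sigma_\rho}|D-1|^2\le Cs^2/\rho.\tag{5}$$
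The same covering applies to $z(B-T_\infty)\psi_n$ and to its analogue for the adjoint. Therefore $\mathcal G=B/D$ almost surely satisfies, for each $n$,
$$z\mathcal G(z)\psi_n\to\psi_n,\qquad\bar z\mathcal G(z)^*\psi_n\to\psi_n\qquad(|z|\to\infty,\ z\in\Sigma_1).\tag{6}$$
As a limit of resolvents, $\mathcal G$ satisfies the resolvent identity on $\{D\ne0\}$, so its kernel and range do not depend on $z$. By (6) the kernel is trivial and the range is dense. Thus $\mathcal G$ is the resolvent of a closed densely defined operator $\mathcal H_g$. Its spectrum is discrete, and by (5) it avoids $\Sigma_\rho$ for some random $\rho$.

It remains to show that the spectrum is infinite. Put $\zeta_n=(z-1)/(1+\lambda_n)$. The entire functions $D_K\prod_{n\le K}(1+\zeta_n)e^{-\zeta_n}$ converge to an entire function $F$. By Hurwitz's theorem and the convergence of Riesz projections, the zeros of $F$ are the eigenvalues of $\mathcal H_g$, with algebraic multiplicities. By (4),
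$$\mathbb E|F(z)|^2\le\int_0^\infty te^{-t}\prod_n\Big(|1+\zeta_n|^2+\frac{ts^2}{(1+\lambda_n)^2}\Big)e^{-2\operatorname{Re}\zeta_n}\,dt.$$
The $n$-th factor is at most $\exp(|\zeta_n|^2+ts^2(1+\lambda_n)^{-2})$. Use this for $n>n_0$, where $s^2\sum_{n>n_0}(1+\lambda_n)^{-2}\le1/2$, and bound each of the other factors by $(1+ts^2)e^{C(1+|z|^2)}$. We obtain $\mathbb E|F(z)|^2\le Ce^{C|z|^2}$. By the mean value inequality and the Borel–Cantelli lemma, $F$ has finite order almost surely.

If $F$ had finitely many zeros, Hadamard's theorem would make $\log|F(x)|$ equal to a polynomial plus $O(\log x)$ as $x\to+\infty$. But $D(x)\to1$, so $\log|F(x)|\sim-x\log x/(4\pi)$. ∎

**Remark.** No counterterm is needed, in contrast with the Laplacian plus a white noise potential in dimension two [2].

Let $\Lambda_g=\max\operatorname{Re}\operatorname{spec}\mathcal H_g$, so that $\Lambda_0=-\lambda_1$. The distance between two subspaces is the norm of the difference of their orthogonal projections.

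**Proposition 2.** *(a) Let $g,\delta>0$, and let $V\subset\mathbb H$ be spanned by one (respectively two) linearly independent real functions. With positive probability, the eigenvalues of $\mathcal H_g$ of maximal real part consist of one simple real eigenvalue (respectively a conjugate pair of simple non-real eigenvalues), and their eigenvectors span a space within $\delta$ of $V$.*

*(b) As $g\to\infty$, $\Lambda_g/g^2$ is bounded above in probability. If $J$ is constant, there is $c>0$ such that $\mathbb P(\Lambda_g\ge cg^2)\to1$.*

*Proof.* (a) Take a real operator that vanishes on $V^\perp$, preserves $V$, and has there the eigenvalue $1$ (respectively $1\pm i$). Since $J\ne0$ almost everywhere, the kernels $gJh$, with $h$ a real trigonometric polynomial on $\Gamma^2$, are dense among real $L^2$ kernels. We can therefore approximate this operator arbitrarily well by the compression $Y$ to $\mathbb H$ of such a kernel. The operator $Y$ involves finitely many $\psi_n$.

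Shifting $W$ by $\rho h$ turns $\mathcal H_g$ into $\mathcal H_g+\rho Y$. By the Cameron–Martin theorem, these two operators have equivalent laws.

For large $\rho$, the eigenvalues $\rho\zeta$ of $\mathcal H_g+\rho Y$ with $\operatorname{Re}\zeta\ge1/2$ are, with multiplicity, the zeros of $\det(I-\rho\mathcal G(\rho\zeta)Y)$. This is the Weinstein–Aronszajn formula [15, §IV.6]. By (6), the determinant converges uniformly to $\det(I-Y/\zeta)$ as $\rho\to\infty$, and the corresponding unit eigenvectors satisfy $u=Yu/\zeta+o(1)$. The spectrum is also invariant under conjugation. Thus $\mathcal H_g+\rho Y$ has the stated property with probability tending to one, and $\mathcal H_g$ has it with positive probability.

(b) The upper bound follows from (5). Let $J$ be constant, so that $gG$ has i.i.d. $\mathcal N(0,s^2)$ entries and $\lambda_n\ge cn$. Put $h_s(\zeta)=s^{-2}\log|D(s^2\zeta)|$ for $\operatorname{Re}\zeta>0$. The determinant in (4) is at most $e^{Cs\sqrt t}$, so $\mathbb E|D|^2\le Ce^{Cs^2}$. On each compact set, $h_s\le C$ with probability tending to one.

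Let $m=\lceil s^2/(8\pi^2)\rceil$, and define $D^>$ like $D$, using only the modes $n>m$. For $D^>(s^2\zeta)$ we have $\Theta\le1/2+o(1)$ on $\{\operatorname{Re}\zeta>0\}$. For $D(s^2\zeta)$ the same holds on $\{\operatorname{Re}\zeta>\zeta_1\}$, with $\zeta_1$ a large constant. Both families of holomorphic functions are therefore tight. Their limit points tend to $1$ in probability as $\zeta\to+\infty$, so they are almost surely not identically zero. Along a subsequence of any sequence $s\to\infty$, both $s^{-2}\log|D^>(s^2\zeta)|$ and $h_s(\zeta)$ thus tend to $0$ in probability, at almost every real point of their respective half-planes.

Let $x=s^2\zeta>0$. By the Schur complement formula,
$$\frac{D_K(x)}{D_K^>(x)}=\frac{\det(Z-gG^m)}{\prod_{n\le m}(x+\lambda_n)},$$
where $Z$ is real and independent of $G^m$. The modulus of the determinant is the product of the distances of each row to the span of the previous ones. Shifting a standard Gaussian vector stochastically increases its norm. The modulus therefore stochastically dominates $\prod_{n\le m}s|\xi_n|$, where the $\xi_n$ are independent standard Gaussian vectors of $\mathbb R^n$. Let $K\to\infty$, and then $s\to\infty$ along the subsequence. For almost every $\zeta>0$ we get
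$$h_s(\zeta)\ge\int_0^{1/(8\pi^2)}\log\frac{\sqrt t}{\zeta+4\pi t}\,dt-o_{\mathbb P}(1).$$
At $\zeta=0$ the integral equals $(1-\log2)/(16\pi^2)>0$. It is therefore positive on some interval $[0,2c_0]$, and we choose an admissible $\zeta_0\in(c_0,2c_0)$.

Suppose that $\mathbb P(\Lambda_g\le c_0s^2)$ stays bounded below along the subsequence. We can then select realizations of $h_s$ that are harmonic on $\{\operatorname{Re}\zeta>c_0\}$, are locally bounded above, tend to $0$ on a dense subset of $(\zeta_1,\infty)$, and exceed a positive constant at $\zeta_0$. By Harnack's theorem they have a harmonic limit point. Its restriction to the real axis is analytic, vanishes on $(\zeta_1,\infty)$, and is positive at $\zeta_0$. This is a contradiction. ∎

## 3 The edge of the spectrum and pattern selection

We will apply Lemma 1 with $T=(z-\bar H)^{-1}$, conditionally on the locations. There are two difficulties.

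- The matrix $\mathcal L$ is not symmetric. On smooth functions it differs from $\Delta$ by the random drift $\varepsilon\theta^{-1}b_i\cdot\nabla$, whose typical size $\sqrt N/v$ diverges at the transition.
- The mean macrocircuit enters $\bar H$ with the diverging factor $1/\theta$.

We treat them in turn.

### 3.1 The microcircuit

For $\mu>0$, define $w=w^\mu$ by $w^T(\mu-\mathcal L)=\mu\mathbf 1^T$. Equivalently,
$$(1+\theta\mu)w_j=\theta\mu+\sum_iw_iP_{ij}.\tag{7}$$
The entries of $w$ are positive and sum to $N$. We also write $w$ for multiplication by $w$. From (7) and the identity $2\operatorname{Re}\bar u_i(u_i-u_j)=|u_i-u_j|^2+|u_i|^2-|u_j|^2$, we get
$$\operatorname{Re}\langle u,w(\mu-\mathcal L)u\rangle=\frac1{2N\theta}\sum_{i,j}w_iP_{ij}|u_i-u_j|^2+\frac\mu2\langle u,(1+w)u\rangle.\tag{8}$$

**Lemma 2.** *Let $w=w^1$ and $\mathfrak m(\varphi)=\frac{\varepsilon}{N\theta}\sum_iw_ib_i\varphi(r_i)$. The following hold w.o.p.*

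*(a) $\|w-1\|_\infty\le C\eta$.*

*(b) $|\mathfrak m(e_k)|\le\eta$ for $|k|\le2L$. For $1\le n\le2L$, every trigonometric polynomial $U$ of degree at most $n$ satisfies $|\mathfrak m(U)|\le\eta n\|U\|_{L^1}$.*

*Proof.* Let $Z$ be a function of the locations, and let $Z_m$ be functions not depending on $r_m$. For $p\ge2$,
$$\|Z-\mathbb EZ\|_{L^p}^2\le C_p\Big\|\sum_m|Z-Z_m|^2\Big\|_{L^{p/2}}.\tag{9}$$
Indeed, the increments of the Doob martingale of $Z$ are $(\mathbb E_m-\mathbb E_{m-1})(Z-Z_m)$, where $\mathbb E_m$ conditions on $r_1,\dots,r_m$. So (9) follows from Burkholder's square function inequality and from the inequality $\|\sum\mathbb E_mY_m\|_{L^q}\le C_q\|\sum Y_m\|_{L^q}$, valid for $Y_m\ge0$ and $q\ge1$ [6].

*Step 1: deleting a neuron.* Assume that the locations are regular, that $1\le\mu\le C/\theta$, and that $1/2\le w^\mu\le2$. Let $w^{(m)}$ be the weight of the network without neuron $m$, for the same $v,\theta,\mu$, and put $w^{(m)}_m=0$. When $m$ is deleted, each $i$ with $m\in\mathcal V(i)$ replaces it by its $(v+1)$-th neighbor $i^+$. Hence, for $u=(\mu-\mathcal L)^{-1}f$,
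$$N\langle w^{(m)}-w,f\rangle=-\mu u_m+\frac1\theta\sum_iw_i^{(m)}P_{im}(u_{i^+}-u_m).$$
Since $(1+\theta\mu)u=Pu+\theta f$, Jensen's inequality gives, for $m\in\mathcal V(i)$,
$$|u_{i^+}-u_m|^2\le\frac2{v^2}\sum_{|r_j-r_i|,\,|r_l-r_i|\le3\varepsilon}|u_j-u_l|^2+2\theta^2|f_{i^+}-f_m|^2.$$
By Proposition 1(c), $\sum_{i,m}P_{im}|u_{i^+}-u_m|^2\le CN(\theta\mathcal E(u)+\theta^2\|f\|_*^2)$. By (8), $\mathcal E(u)+\mu\|u\|^2\le16\|wf\|_{-1}^2$. Put $\bar w=1+\max_m\|w^{(m)}\|_\infty$. The Cauchy–Schwarz inequality, the bound on column sums and (3) now give
$$\sum_m|\langle w^{(m)}-w,f\rangle|^2\le C\bar w^2\Big(\frac{\|f\|_*^2}N+\frac1v\sum_{|k|\le L}\frac{|\langle e_k,wf\rangle|^2}{1+|k|^2}\Big).\tag{10}$$

Let $f_O=\mathbf 1_O/|O|$, where $O$ is a disc of radius between $\varepsilon/2$ and $2\varepsilon$. For $f=f_O$, the right side of (10) is at most $C\bar w^2\log N/v$. Equation (7) for $w^{(m)}$ gives $w_j^{(m)}\le1+4\langle w^{(m)},f_O\rangle$, where $O$ has center $r_j$ and radius $2\varepsilon$. Therefore $\bar w\le C+o(1)\bar w$, and so $\bar w\le C$.

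*Step 2: proof of (a).* Suppose that $1/2\le w^\mu\le2$ w.o.p., for a deterministic $\mu\in[1,C/\theta]$. For a deterministic disc, apply (9) to $Z=\langle w,f_O\rangle$ and $Z_m=\langle w^{(m)},f_O\rangle$. Translation invariance gives $\mathbb EZ=1$. All these variables are bounded by a power of $N$, so the exceptional event is negligible and $\|Z-1\|_{L^p}^2\le C_p\log N/v$. Thus $|Z-1|\le\eta$ w.o.p.

This holds simultaneously for the discs of radii $(1\pm C\eta)\varepsilon$ centered on a grid of mesh $\eta\varepsilon$. Apart from $j$ itself, the set $\{i:j\in\mathcal V(i)\}$ lies between two such discs. Hence (7) gives the improved bound $\|w^\mu-1\|_\infty\le C\eta$ w.o.p.

For $1\le\rho\le\eta^{-1/2}$, the resolvent expansion reads
$$(w^{\mu/\rho})^T=\sum_{n\ge1}\rho^{-1}(1-\rho^{-1})^{n-1}\,\mathbf 1^T[\mu(\mu-\mathcal L)^{-1}]^n.$$
The matrix in brackets has non-negative entries and column sums $1+O(\eta)$. It follows that $w^{\mu/\rho}=1+O(\eta^{1/2})$, and our supposition holds at $\mu/\rho$. By (7), it holds at $\mu=C/\theta$ if $C$ is large. By (H1), a bounded number of iterations reaches $\mu=1$.

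*Step 3: proof of (b).* Let $Z(\varphi)=N^{-1}\sum_iw_ib_i\varphi(r_i)$, and let $Z_m(\varphi)$ be the same sum in the network without $m$. By translation invariance, $\mathbb EZ(\varphi)$ is a constant vector times $\int\varphi$. The symmetry $r\mapsto-r$ shows that this vector is zero.

Deleting $m$ changes $b_i$ by $P_{im}(y_{ii^+}-y_{im})$, which contributes at most $C\|\varphi\|_*^2/N$ to $\sum_m|Z-Z_m|^2$. The change in $w$ is controlled by (10) with $f=b\varphi$, and then $\langle e_k,wf\rangle=Z(\bar e_k\varphi)$. By (9) and Minkowski's inequality, the finite quantity $\nu_p=\sup_{\|\varphi\|_*\le1}\|Z(\varphi)\|_{L^p}$ satisfies
$$\nu_p^2\le C_p\Big(\frac1N+\frac{\log N}v\,\nu_p^2\Big).$$
Hence $\nu_p^2\le C_p/N$, that is, $\|\mathfrak m(\varphi)\|_{L^p}\le C_pv^{-1/2}\|\varphi\|_*$. This proves the claim for $e_k$.

Let $\Phi_n=\sum_{|k|\le n}e_k$, whose translates satisfy $\|\cdot\|_*\le Cn$. The function $y\mapsto\mathfrak m(\Phi_n(\cdot-y))$ is a trigonometric polynomial of degree at most $n$. It is bounded by $\eta n/2$ w.o.p. on a grid of mesh $c/n$, hence by $\eta n$ everywhere, by Bernstein's inequality. We conclude from $U=U*\Phi_n$. ∎

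We call the locations *good* if they are regular and satisfy the conclusions of Lemma 2. From now on the locations are good and $w=w^1$. All estimates are uniform over good locations.

**Lemma 3.** *The form $\mathfrak a(u,u')=-\langle u,w\mathcal Lu'\rangle$ satisfies $|\mathfrak a(u,u')|\le C\|u\|_1\|u'\|_1$. For each fixed $k$, $\|w(\mathcal Le_k-\Delta e_k)\|_{-1}\to0$.*

*Proof.* By Taylor's formula and Proposition 1(a),
$$\mathcal Le_k-\Delta e_k=\varepsilon\theta^{-1}b\cdot\nabla e_k+O(\eta+\varepsilon).$$
By (3) and Lemma 2, the first term, multiplied by $w$, has squared dual norm $O(\eta^2\log N)$. This proves the second claim.

For the first claim, polarize (8):
$$\mathfrak a(u,u')+\overline{\mathfrak a(u',u)}=\frac1{N\theta}\sum_{i,j}w_iP_{ij}\overline{(u_i-u_j)}(u_i'-u_j')+\langle u,(1-w)u'\rangle.\tag{11}$$
The right side is $O(\|u\|_1\|u'\|_1)$. Let $U,U'$ be given by Proposition 1(c). Since $\|\mathcal Lu'\|^2\le\mathcal E(u')/\theta$, the term $\mathfrak a(u-U,u')$ obeys the required bound. By (11), so does $\mathfrak a(U,u'-U')$. It remains to treat $\mathfrak a(U,U')$.

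Split $U$ and $U'$ into $O(\log N)$ dyadic pieces $U_\ell$ and $U'_\ell$, with frequencies $2^{\ell-1}<|k|\le2^\ell$, or $|k|\le1$ when $\ell=0$. Let $\ell'\le\ell$. Taylor's formula and Proposition 1(b) give
$$\mathfrak a(U_\ell,U'_{\ell'})=-\sum_{j=1,2}\mathfrak m_j(\bar U_\ell\,\partial_jU'_{\ell'})+O(\|U_\ell\|_{L^2}\|\nabla^2U'_{\ell'}\|_{L^2}).$$
By Lemma 2(b),
$$|\mathfrak a(U_\ell,U'_{\ell'})|\le C(\eta+2^{-|\ell-\ell'|})\|U_\ell\|_{H^1}\|U'_{\ell'}\|_{H^1}.\tag{12}$$

Now let $\ell'>\ell$. Up to an error $O(\eta)\|U_\ell\|_{H^1}\|U'_{\ell'}\|_{H^1}$, the right side of (11) for this pair equals
$$\frac1{\pi\varepsilon^2\theta}\iint_{|r-r'|\le\varepsilon}\overline{(U_\ell(r)-U_\ell(r'))}\,(U'_{\ell'}(r)-U'_{\ell'}(r'))\,dr\,dr'.$$
To see this, compare the sum with the integral on pairs of subcells. The product of the two differences, and $\varepsilon$ times its gradient, are bounded by $C\theta$ times the product of the local suprema of $|\nabla U_\ell|$ and $|\nabla U'_{\ell'}|$. These suprema are controlled by Proposition 1(b).

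The integral vanishes, because it is a translation invariant form evaluated on disjoint frequencies. Hence (12) holds for all $\ell,\ell'$. We sum it using the Cauchy–Schwarz inequality and $\eta\log N\to0$. ∎

### 3.2 The mean macrocircuit

For fixed $K$, the vectors $\psi_1,\dots,\psi_K$ of $\mathbb C^N$ are orthonormal up to $o(1)$. We orthonormalize them without changing notation, and define $T_K(z)$ on $\mathbb C^N$ as in Section 2.

**Lemma 4.** *There is $\omega\in(0,\pi/8]$ such that $R(z)=(z-\bar H)^{-1}$ exists on the closed sector $\Sigma=1+\{|\arg\zeta|\le\pi/2+2\omega\}$, and has the following properties.*

*(a) $\sigma_n(R(z))\le C/(|z|+\min(n,1/\theta))$ on $\Sigma$.*

*(b) For fixed $n$, $\|(z+\lambda_n)R(z)\psi_n-\psi_n\|\to0$ uniformly on $\Sigma$.*

*(c) On each compact subset of $\mathcal O$, $R(z)$ exists for large $N$, and*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\sup_z\|R(z)-T_K(z)\|=0.$$
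*If $g_N$ is bounded, the same holds for $g_N\|R(z)-T_K(z)\|_{HS}$.*

*(d) If $x\to+\infty$ and $x\theta\to0$, then $\|R(x)\|_{HS}^2\ge c/x$.*

*Proof.* We start with $R_0(z)=(z-\mathcal L)^{-1}$. By (8) and Lemma 3, the number $\langle u,w(1-\mathcal L)u\rangle$ has real part at least $\|u\|_1^2/4$ and modulus at most $C\|u\|_1^2$. For small $\omega$ and $z\in\Sigma$, it follows that
$$|\langle u,w(z-\mathcal L)u\rangle|\ge c(\|u\|_1^2+|z|\|u\|^2)=:c\langle u,\mathcal Qu\rangle.\tag{13}$$
Thus $R_0=\mathcal Q^{-1/2}Y\mathcal Q^{-1/2}w$ with $\|Y\|\le C$. If the polynomial $U$ of Proposition 1(c) has no frequency $|k|\le\ell$, then $\|u\|^2\le C(\ell^{-2}+\theta)\|u\|_1^2$. By the min–max principle, the $n$-th smallest eigenvalue of $\mathcal Q$ is at least $c(|z|+\min(n,1/\theta))$. This proves (a) for $R_0$.

Since $\|R_0f\|\le C\|wf\|_{-1}$, Lemma 3 also gives, uniformly on $\Sigma$,
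$$(z+4\pi^2|k|^2)R_0e_k=e_k+R_0(\mathcal Le_k-\Delta e_k)=e_k+o(1).\tag{14}$$

Let $E:\mathbb C^{\mathcal S}\to\mathbb C^N$ have columns $e_k$. Let $\mathsf a$ and $\mathsf d$ be diagonal, with entries $\bar J\theta/a_k$ and $(z+4\pi^2|k|^2)^{-1}$. Then $\bar H=\mathcal L-E\mathsf a^{-1}E^*$, $E^*E=I+o(1)$ and $R_0E=(E+o(1))\mathsf d$. Woodbury's formula gives
$$R=\big[I-R_0E(\mathsf a+E^*R_0E)^{-1}E^*\big]R_0=\big[I-(E+o(1))(I+\mathsf a\mathsf d^{-1}+o(1))^{-1}E^*\big]R_0.$$
On $\Sigma$, the diagonal entries of $I+\mathsf a\mathsf d^{-1}$ have modulus at least $\cos2\omega$. The inverse therefore exists and the bracket is bounded, which proves (a). With (14) and $E^*\psi_n=o(1)$, we get (b). We also get $R(1)e_k\to0$ for $k\in\mathcal S$.

Let $\Pi$ be the orthogonal projection of $\mathbb C^N$ on trigonometric polynomials of degree at most $\ell$. By Proposition 1, $\|(I-\Pi)\mathcal Q^{-1/2}\|\le C(1/\ell+\varepsilon)$. Hence $\|R(1)(I-\Pi)\|\le C(1/\ell+\varepsilon+\eta)$. We have just identified the limit of $R(1)$ on the range of $\Pi$. Letting $\ell\to\infty$ gives $\limsup_N\|R(1)-T_K(1)\|\le1/(1+\lambda_{K+1})$.

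Both $R(z)$ and $T_K(z)$ are obtained from their value $Y$ at $z=1$ by the formula $Y(I+(z-1)Y)^{-1}$. For $T_K$, the inverse is bounded on compact subsets of $\mathcal O$, uniformly in $K$. This proves the first part of (c), and shows that $\sigma_n(R-T_K)\le C/\min(n,1/\theta)$ on these sets. Therefore
$$\|R-T_K\|_{HS}^2\le C\|R-T_K\|+CN\theta^2,$$
and the second part of (c) follows from (2).

For (d), let $U$ have degree at most $\sqrt x=o(L)$. Then $\|U\|\ge\|U\|_{L^2}/2$ and $\|U\|_1^2\le Cx\|U\|^2$. With $u=R_0(x)U$, Lemma 3 and (13) give
$$\tfrac12\|U\|^2\le\langle U,w(x-\mathcal L)u\rangle\le C\sqrt x\,\|U\|\langle u,\mathcal Qu\rangle^{1/2}\le C\sqrt x\,\|U\|^{3/2}\|u\|^{1/2}.$$
So $R_0(x)$ has at least $cx$ singular values above $c/x$. The difference $R-R_0$ has bounded rank, and (d) follows. ∎

### 3.3 The multiscale spectral limit

We can now state the main result. Eigenvalues are counted with algebraic multiplicity.

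**Theorem 2.** *Assume (H1)–(H3) and $\beta v^2\to\gamma\in(0,\infty]$. Let $g=8\pi/(\bar J\sqrt\gamma)$, with $g=0$ if $\gamma=\infty$. The networks and $\mathcal H_g$ can be defined on one probability space so that the following convergences hold in probability.*

*(a) For every continuous $\phi:\mathbb C\to\mathbb R$ vanishing on some left half-plane,*
$$\sum_{z\in\operatorname{spec}H_N}\phi(z)\longrightarrow\sum_{z\in\operatorname{spec}\mathcal H_g}\phi(z).$$
*In particular, $\max\operatorname{Re}\operatorname{spec}H_N\to\Lambda_g$.*

*(b) Let $O$ be a disc. On the event that $\partial O$ avoids $\operatorname{spec}\mathcal H_g$, the sum of the generalized eigenspaces of $H_N$ with eigenvalue in $O$ converges, as a subspace of $L^2(\Gamma)$, to that of $\mathcal H_g$.*

**Remark.** For $v=N^\alpha$ with $\alpha<1/2$, the critical sparsity is $\beta=\gamma N^{-2\alpha}$. Each neuron then has about $\gamma N^{1-2\alpha}$ long-range inputs, so the condition $N\beta\to\infty$ used in [19] holds with a polynomial margin.

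We first exclude distant eigenvalues. The next lemma makes no assumption on $\beta v^2$. The sector $\Sigma_\rho$ is now defined with the angle $\omega$ of Lemma 4.

**Lemma 5.** *For good locations and $\rho\ge C$, the conditional probability that $H_N$ has an eigenvalue in $\Sigma_\rho$ is at most $Cg_N^2/\rho+C\log N/(N\beta)$.*

*Proof.* Take $s=g_N\|J\|_\infty$ and $T=R(z)$. By Lemma 4(a) and (2),
$$\Theta\le\frac{Cg_N^2}{|z|}+\frac C{N\beta(1+\theta|z|)^2}\qquad(z\in\Sigma).\tag{15}$$
We may assume $\Theta\le1/2$ for $|z|\ge\rho/2$, since otherwise the claimed bound exceeds one. The eigenvalues of $H_N$ in $\Sigma$ are zeros of $D(R(z))$. Apply the covering argument that gave (5), and sum (15) over dyadic values of $|z|$. ∎

*Proof of Theorem 2.* Given good locations, $\langle\psi_m,X\psi_n\rangle$ is a sum of independent centered terms bounded by $C/(N\sqrt\beta)\to0$. The covariances of these sums converge to those of the $gG_{mn}$. By Lindeberg's theorem and Skorokhod's representation, we may assume that $\langle\psi_m,X\psi_n\rangle\to gG_{mn}$ almost surely, for all $m,n$.

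For fixed $K$, the quantities $D(T_K(z))$ and $B(T_K(z))\psi_n$ involve finitely many of these coefficients. They therefore converge to $D_K(z)$ and $B_K(z)\psi_n$. By Lemmas 1(b) and 4(c), replacing $T_K$ by $R$ produces a mean square error that vanishes as $N\to\infty$ and then $K\to\infty$. By the mean value inequality,
$$D(R(z))\to D(z),\qquad B(R(z))\psi_n\to B(z)\psi_n\ \text{ in }L^2(\Gamma),$$
in probability, locally uniformly on $\mathcal O$. Along a subsequence of any given subsequence, these convergences are almost sure.

Take a circle in $\mathcal O$ on which $D$ does not vanish. By Lemma 4(c), the Riesz projection of $\bar H$ for this circle is close in norm to $\frac1{2\pi i}\oint T_K$. So $\bar H$ and $\Delta|_{\mathbb H}$ have equally many eigenvalues inside. Since
$$\det(z-H_N)=\det(z-\bar H)\,D(R(z)),$$
the argument principle shows that $H_N$ eventually has as many eigenvalues inside as the function $F$ of Section 2 has zeros. This proves (a) for compactly supported $\phi$. Lemma 5 and (5) give the general case.

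Let $\mathsf P_N$ and $\mathsf P$ be the Riesz projections of $H_N$ and $\mathcal H_g$ for the circle. Integrating $B(R(z))\psi_n/D(R(z))$ gives $\mathsf P_N\psi_n\to\mathsf P\psi_n$. Finitely many of the $\mathsf P\psi_n$ form a basis of the range of $\mathsf P$, and the two projections eventually have the same rank. Their ranges therefore converge. This proves (b), after a slight change of radius if $\partial O$ contains some $-\lambda_n$. ∎

### 3.4 Sparsely connected microcircuits and sharpness of the threshold

**Theorem 3.** *Assume (H1)–(H3) and $\beta v^2\to0$. Fix $K$, and let $d_N$ be the smallest distance from a unit eigenvector of $A_N$ to $\operatorname{span}(\psi_1,\dots,\psi_K)$. Then, for every $\delta>0$,*
$$\limsup_{N\to\infty}\mathbb P(d_N\le\delta)\le C_K\sqrt\delta.$$
*Moreover, $\max\operatorname{Re}\operatorname{spec}A_N\le\bar J+O_{\mathbb P}(1/(N\beta v))$.*

*Proof.* The last claim follows from Lemma 5, since $g_N^2\theta\le C/(N\beta v)$.

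For the first claim, we use that the resolvent maps an eigenvector to a multiple of itself. We will build test vectors showing that it does not do so for any vector close to the span.

Fix good locations and a large $\rho$. Constants may depend on $K$ but not on $\rho$. Put
$$s=g_N\|J\|_\infty,\qquad x=\rho s^2,\qquad R=R(x),\qquad\mathcal G_N=(x-H_N)^{-1}.$$
Here $x\to\infty$ and $x\theta\to0$. Lemma 4 and (15) give, for large $N$,
$$\|R\|\le C/x,\qquad\|R\|^2\le C\|R\|_{HS}^2/x,\qquad c/\rho\le\Theta\le C/\rho.$$

*Step 1: the test vectors.* Let $t_{in}=(X\psi_n)_i/(s\sqrt N)$ for $n\le K$. These variables are centered, and have bounded fourth moments because $N\beta\ge1$. For each $i$ their covariance matrix is at least $cI$, because $J(r,\cdot)\ne0$ almost everywhere for every $r$.

Let $\phi(t)$ be $\tau t$ truncated to $[-1/2,1/2]$. Since $|\phi(t)-\tau t|\le4\tau^3|t|^3$, we can fix $\tau>0$ so that the matrices $(\mathbb E\phi(t_{in})t_{im})_{n,m}$ all have symmetric part at least $cI$. Given $X$, draw independent signs $\varsigma_{in}=\pm1$ with mean $\phi(t_{in})$. Let $\tilde\varsigma_{in}=\varsigma_{in}-\mathbb E\varsigma_{in}$ and
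$$y_n=\frac{\sqrt N}{\|R\|_{HS}}\,R\,\tilde\varsigma_{\cdot n}.$$
The coordinates of $\tilde\varsigma_{\cdot n}$ are independent. Hence $\mathbb E\|y_n\|^2\le1$, and $\mathbb E|\langle y_n,f\rangle|^2\le C\|f\|^2/x$ for deterministic $f$. Moreover,
$$\langle y_n,RX\psi_m\rangle=\sqrt\Theta\;\frac{\sum_{i,j}(R^TR)_{ij}\tilde\varsigma_{in}t_{jm}}{\|R\|_{HS}^2}.$$
The fraction has variance at most $C\|R^TR\|_{HS}^2/\|R\|_{HS}^4\le C/x$. Its mean $\mathsf C_{nm}$ defines a convex combination of the matrices above, so $\|\mathsf C^{-1}\|\le C$.

By Lemma 4(b), $xR\psi_m=\psi_m+o(1)$. Expand $B(R)$ by degrees, and use Lemma 1(a) together with $\mathbb E\|RXf\|^2\le\Theta\|f\|^2$. We obtain
$$x\langle y_n,B(R)\psi_m\rangle=\sqrt\Theta\,\mathsf C_{nm}+\mathsf r_{nm}+o_{\mathbb P}(1),\qquad\mathbb E|\mathsf r_{nm}|\le C\Theta,\tag{16}$$
where $\mathsf r_{nm}$ collects the terms of degree at least two.

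*Step 2: the adjoint resolvent on the test vectors.* Fix $n$ and condition on $\varsigma_{\cdot n}$, which determines $y_n$. The rows of $X$ remain independent, and the conditional law of each has density at most $3$ with respect to its original law. Each row therefore has conditional covariance at most $3s^2I$, and conditional mean of squared Euclidean norm at most $3s^2$.

Let $\bar X=\mathbb E[X\mid\varsigma_{\cdot n}]$. Its rows are independent and centered, so $\mathbb E\|R\bar X\|_{HS}^2\le3\Theta$. With probability at least $1-12\Theta$, the operator and Hilbert–Schmidt norms of
$$R'=(x-\bar H-\bar X)^{-1}=(I-R\bar X)^{-1}R$$
are at most twice those of $R$. Apply Lemma 1(a) conditionally, to $R'$ and $X-\bar X$. With probability at least $1-C/\rho$, the resolvent $\mathcal G_N$ exists and
$$x\|\mathcal G_N^*y_n\|\le C\|y_n\|\qquad(n\le K).\tag{17}$$

*Step 3: conclusion.* Outside an event of probability $C/\rho+o(1)$, we have (17), we have $|D(R)|\le2$, and by Lemma 5 every eigenvalue $z$ of $H_N$ satisfies $|x-z|\ge x/2$.

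Suppose that a unit eigenvector is $u=\varphi+u'$, with $\varphi$ in the span and $\|u'\|\le1/\rho$. Since $\mathcal G_Nu=u/(x-z)$,
$$\langle y_n,\mathcal G_N\varphi\rangle=\frac{\langle y_n,\varphi\rangle+\langle y_n,u'\rangle}{x-z}-\langle\mathcal G_N^*y_n,u'\rangle.$$
Multiply by $xD(R)$ and compare with (16). Since $\|\varphi\|\ge1/2$, we get
$$\frac c{\sqrt\rho}\le\frac C\rho\max_n\|y_n\|+C\max_{n,m}|\mathsf r_{nm}|+o_{\mathbb P}(1).$$
This inequality no longer involves $u$. By Markov's inequality, its probability is at most $C/\sqrt\rho+o(1)$. Taking $\rho=1/\delta$ proves the claim for small $\delta$, and for other $\delta$ it is trivial. ∎

**Corollary 1.** *Assume (H1)–(H3), and let $V_1$ be the lowest eigenspace of $-\Delta$ in $\mathbb H$.*

*(a) The largest distance from a selected eigenvector to $V_1$ tends to zero in probability if and only if $\beta v^2\to\infty$.*

*(b) If $\beta v^2\to\gamma\in(0,\infty]$, the critical gain of the network (1) satisfies $\frac{8\pi N}{v}(1-\bar J\kappa_N)\to\Lambda_g$ in law.*

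*(c) If $\beta v^2\to\gamma\in(0,\infty)$, then with probability bounded away from zero the rest state loses stability through a pair of non-real eigenvalues.*

*Proof.* Part (b), and sufficiency in (a), follow from Theorem 2. Part (c) follows from Theorem 2 and Proposition 2(a). For necessity in (a), pass to a subsequence along which $\beta v^2\to\gamma<\infty$. If $\gamma>0$, apply Theorem 2 and Proposition 2(a) with $V\perp V_1$. If $\gamma=0$, apply Theorem 3. ∎

## 4 Discussion

Three conditions on the macrocircuit can now be told apart.

- The condition $N\beta\to\infty$ gives each neuron many long-range inputs. It suffices for the mean-field limit [19].
- The condition $\beta v^2\to\infty$ gives each pair of microcircuits many links. Under (H1)–(H3), it is necessary and sufficient for the network to select the smoothest unsuppressed patterns.
- The condition $\beta v\to\infty$ of [19] gives each neuron many inputs from each microcircuit. It implies the other two.

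The sensitivity to sparsity comes from the locality of the microcircuit. It separates the growth rates of smooth patterns only by amounts of order $v/N$. The sampling noise of the macrocircuit couples two such patterns with strength of order $1/(N\sqrt\beta)$. Both quantities vanish in the limit equation, and their ratio is of order $g_N$.

For constant $J$ and small $\gamma$, Proposition 2(b) and Corollary 1(b) show that, with probability close to one, the network becomes unstable *before* the mean-field threshold, although all its long-range links are inhibitory. The advance is of order $1/(N\beta v)$, the inverse of the number of long-range links entering a microcircuit. This lower bound is proved in the iterated limit $N\to\infty$, then $\gamma\to0$. For a general sequence with $\beta v^2\to0$, we have proved only the matching upper bound.

Our dynamical conclusions concern linear stability, without noise or delays. We have not studied the nonlinear state that grows from the selected mode. The proofs also use the uniform density of neurons, through the symmetries in Lemma 2, and the independence of $\chi_{ij}$ and $\chi_{ji}$, through Lemma 1. With reciprocal links the expansion of the determinant is no longer centered, and we expect a renormalization of the kind found in [2] to be necessary.
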